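# Maximum $t$-Matching with Connected Forbidden Subgraphs Is NP-Hard Unless the Degree Sequences Form a Jump System

Claude

*Autonomous unpublished manuscript*

## Abstract

Fix an integer $t$ and a finite or infinite family $\mathcal F$ of connected graphs. We study the problem of finding a $t$-matching of maximum cardinality that contains no member of $\mathcal F$. Whether the degree sequences of the feasible solutions form a jump system has long served as a heuristic test for the tractability of such problems. We prove that passing this test is necessary. If it fails in even one graph, then the problem is NP-hard, and it has no polynomial-time approximation scheme unless P = NP. The hardness holds in graphs whose cycles of length at most four overlap only in clusters of bounded size. In such graphs we also prove the converse, using a steepest ascent algorithm. As a consequence, for each $t$, all but finitely many of these problems are NP-hard.

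## 1 Introduction

### 1.1 Previous works

An edge set $M$ of a simple graph is a *$t$-matching* if every vertex meets at most $t$ of its edges. It is *$\mathcal F$-free* if it has no subgraph isomorphic to a member of $\mathcal F$. The *$\mathcal F$-free $t$-matching problem* asks for such a set of maximum size.

The case $t=2$ with forbidden cycles arose as a relaxation of the Hamiltonian cycle problem. Hartvigsen [9] solved the triangle-free problem. Papadimitriou (see [4]) proved NP-hardness when all cycles of length at most five are forbidden. Hell, Kirkpatrick, Kratochvíl and Kříž [10] extended this to every set of forbidden lengths not contained in $\{3,4\}$.

Cunningham [5] observed that this boundary is reflected in the degree sequences of the solutions. They form a jump system when triangles are forbidden, but need not do so when all cycles of length at most five are. Jump systems and their valuations then led to algorithms in subcubic graphs, by Bérczi and Kobayashi [2] for squares and by Kobayashi [14] for triangles with weights. For general $t$, the correspondence is known for regular forbidden graphs.

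**Theorem 1.1** (Kobayashi, Szabó and Takazawa [15]; Kobayashi and Yin [16]). *Let $H$ be a connected $t$-regular graph. The degree sequences of the $H$-free $t$-matchings form a jump system in every graph if and only if $H$ is complete multipartite. If $H$ is not complete multipartite, the $H$-free $t$-matching problem is NP-hard.*

Iwamasa, Kobayashi and Takazawa [11] gave a polynomial-time algorithm for $t$-regular complete multipartite forbidden subgraphs that overlap only in groups of bounded size. In general graphs, Mömke [17] recently solved the weighted triangle-free 2-matching problem, and Noguchi and Terao [18] gave an approximation scheme for the square-free problem.

Our problem is also a case of Yannakakis's question [20] of which edge-deletion problems are NP-hard. Alon, Shapira and Sudakov [1] proved hardness for families with no bipartite member. For a single forbidden graph, the problem is NP-hard unless that graph is a star forest, by Gishboliner, Levanzov and Shapira [8] and Gishboliner and Honest [7]. These results do not apply under a degree bound, which amounts to forbidding a star as well. For example, forbidding the triangle gives an NP-hard problem, but forbidding both the triangle and $K_{1,3}$ gives Hartvigsen's polynomial one.

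### 1.2 Our result

Throughout, $t$ is a fixed integer and $\mathcal F$ is a fixed family of connected graphs, each with at least one edge. The family may be infinite, and its members may be irregular graphs or trees. We call a graph or an edge set *admissible* if it is an $\mathcal F$-free $t$-matching. This framework covers every graph property of bounded degree that is closed under subgraphs and disjoint unions.

Write $d_M$ for the degree sequence of $M$, and put
$$J(G)=\{d_M \mid M\subseteq E(G)\text{ is admissible}\}.$$
We say that $(t,\mathcal F)$ has the *jump property* if $J(G)$ is a jump system for every graph $G$. Let $\nu(G)$ be the maximum size of an admissible edge set of $G$.

The *clusters* of $G$ are the classes of the finest partition of $E(G)$ in which every cycle of length at most four lies within one class. Let $c(G)$ be the size of a largest cluster.

Our main result is the following.

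**Theorem 1.2.** *Suppose that $(t,\mathcal F)$ does not have the jump property. Then there is $\varepsilon>0$ such that it is NP-hard to approximate $\nu(G)$ within a factor $1-\varepsilon$. This holds even when the maximum degree of $G$ and $c(G)$ are bounded by a constant depending only on $(t,\mathcal F)$.*

For bounded clusters the converse also holds.

**Theorem 1.3.** *Suppose that $(t,\mathcal F)$ has the jump property. Then a maximum admissible edge set of an $n$-vertex graph $G$ can be found in $2^{O(c(G))}n^{O(1)}$ time.*

Thus, if P ≠ NP, the jump property holds exactly when the problem is polynomially solvable for every fixed bound on $c(G)$. We do not prove the converse of Theorem 1.2 for unrestricted inputs. That would include the square-free 2-matching problem.

Theorem 1.2 reduces a hardness proof to finding one violation of an exchange axiom. To state some consequences, call $(t,\mathcal F)$ *reduced* if every member of $\mathcal F$ has maximum degree at most $t$, no member is a star, and no member contains another. By lowering $t$ and discarding redundant members, we can reduce any pair without changing the admissible graphs.

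**Corollary 1.4.** *For a reduced pair $(t,\mathcal F)$, the hardness in Theorem 1.2 holds in each of the following cases.*

1. *Some member of $\mathcal F$ is not complete multipartite.*
2. *$\mathcal F=\{H\}$, and $H$ has maximum degree less than $t$.*
3. *$t=3$, and $\mathcal F\not\subseteq\{K_{1,1,2},K_4,K_{2,3},K_{3,3}\}$.*

A connected complete multipartite graph of maximum degree at most $t$ has at most $2t$ vertices. Hence, for each $t$, all but finitely many reduced families give NP-hard problems. There are at most four exceptions for $t=2$ and at most nine for $t=3$. The jump property is not confined to regular graphs: we show that $(2n+1,\{K_{n,n,n+1}\})$ has it for all $n\ge 8$.

The proof of Theorem 1.2 builds a gadget that profits from using either all of its terminals or none. Reducing multidimensional matching to such gadgets is an idea from graph packing [13]. Feder [6] similarly derived hardness from a failed exchange axiom for Boolean constraints, where constraints can be joined freely. In our setting, joining gadgets may create new forbidden subgraphs, especially when trees are forbidden. There are also no weights with which to force a gadget to stay intact. The main work is to overcome these two difficulties for an arbitrary $\mathcal F$.

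Section 2 collects basic facts. Sections 3 and 4 prove Theorems 1.3 and 1.2, respectively. Section 5 treats particular families.

## 2 Preliminaries

### 2.1 Admissible graphs

All graphs are finite and simple. From now on $(t,\mathcal F)$ is reduced. For $t\le1$ the family is then empty and both theorems are immediate, so we assume $t\ge2$.

The star $K_{1,t}$ is admissible, and so are subgraphs and disjoint unions of admissible graphs. Let
$$\tau(G)=|E(G)|-\nu(G)$$
be the least number of deletions that make $G$ admissible. If $G_1$ and $G_2$ are edge-disjoint subgraphs of $G$, then $\tau(G)\ge\tau(G_1)+\tau(G_2)$. Equality holds if $G$ is their vertex-disjoint union.

Adding a *pendant edge* at $v$ means joining $v$ to a new vertex. We write $[k]=\{1,\dots,k\}$, and $\mu(I)=\sum_{i\in I}\mu_i$ for a vector $\mu$.

### 2.2 Jump systems

Let $\chi_u$ be the unit vector of $u\in V$. For $x,y\in\mathbb Z^V$, an *$(x,y)$-increment* is a vector $s=\pm\chi_u$ with $\|x+s-y\|_1<\|x-y\|_1$. A nonempty set $J\subseteq\mathbb Z^V$ whose coordinate sums are all even is a *jump system* [3] if it satisfies the following axiom.

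> **(J)** For all $x,y\in J$ and every $(x,y)$-increment $s$, some $(x+s,y)$-increment $s'$ satisfies $x+s+s'\in J$.

Degree sequences have even sums, so this is the only case we need. The next lemma is standard.

**Lemma 2.1.** *Suppose that $J$ satisfies (J) and that $x\in J$ does not have maximum coordinate sum. Then $x+\chi_u+\chi_v\in J$ for some $u,v\in V$, possibly equal.*

*Proof.* Among the points of $J$ with larger sum, take $y$ closest to $x$. If $y(u)<x(u)$ for some $u$, apply (J) to $y,x$ and $\chi_u$. This gives a point closer to $x$ whose sum is at least that of $y$, a contradiction. Hence $y\ge x$, and (J) applied to $x,y$ proves the claim. ∎

The regular case of the following observation is in [15].

**Lemma 2.2.** *If $(t,\mathcal F)$ has the jump property, then every $H\in\mathcal F$ is complete multipartite.*

*Proof.* Otherwise $H$ has an edge $cd$ and a third vertex $b$ adjacent to neither $c$ nor $d$. Let $a$ be a neighbor of $b$, and let $h$ be the degree sequence of $H$. Proper subgraphs of $H$ are admissible, so $x=h-\chi_a-\chi_b$ and $y=h-\chi_c-\chi_d$ belong to $J(H)$.

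For $s=\chi_a$, the candidates in (J) are $h$, $h-\chi_b-\chi_c$ and $h-\chi_b-\chi_d$. The first is realized only by $H$ itself. The other two are not realized at all, since $bc$ and $bd$ are not edges. ∎

### 2.3 Multidimensional matchings

A *$k$-dimensional instance* consists of $N$ elements, divided into $k$ classes, and a set of hyperedges, each containing one element of every class. The *defect* of a set of hyperedges is the number of elements that it does not cover exactly once.

Petrank [19] proved the following for some constants $B$ and $\delta>0$. Given a 3-dimensional instance in which each element lies in at most $B$ hyperedges, it is NP-hard to distinguish whether a perfect matching exists or every matching misses at least $\delta N$ elements.

**Lemma 2.3.** *For each $k\ge3$ there are $B$ and $\delta>0$ with the following property. Consider $k$-dimensional instances in which each element lies in at most $B$ hyperedges and any two hyperedges share at most one element. It is NP-hard to distinguish those having a perfect matching from those in which every set of hyperedges has defect at least $\delta N$.*

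*Proof.* In Petrank's instances, a set of defect $D$ yields a matching that misses at most $(3B+1)D$ elements: remove all hyperedges through multiply covered elements. Adding $k-3$ copies of the third class gives a $k$-dimensional instance and does not decrease any defect.

Next, replace each hyperedge $e$ as follows. Index the classes by $\mathbb Z_k$ and call its elements $(i,0)$, $i\in\mathbb Z_k$. For each $j\neq0$ in $\mathbb Z_k$, add a private element $(i,j)$ to class $i$. Replace $e$ by

- the $k$ *diagonals* $\{(i,i+l)\mid i\in\mathbb Z_k\}$, for $l\in\mathbb Z_k$, and
- the $k-1$ *rows* $\{(i,j)\mid i\in\mathbb Z_k\}$, for $j\ne0$.

Any two new hyperedges share at most one element. A perfect matching is carried over by taking the diagonals of its hyperedges and the rows of all others.

Conversely, consider a set of defect $D$ in the new instance. Each diagonal of $e$ meets each row of $e$. So for all but at most $D$ old hyperedges, the set uses either all diagonals and no row, or all rows and no diagonal. The old hyperedges of the first kind form a set of defect at most $(k+1)D$. Finally, the number of elements has grown only by a constant factor. ∎

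## 3 Testing membership in $J(G)$

In this section we prove Theorem 1.3. As in [2, 14], we ascend in the space of degree sequences. The membership test follows Iwamasa, Kobayashi and Takazawa [11] and uses the next theorem. An *even delta-matroid* is a nonempty set of 0–1 vectors that satisfies (J) and whose coordinate sums have a common parity.

**Theorem 3.1** (Kazda, Kolmogorov and Rolínek [12]). *Consider a Boolean constraint system in which every variable occurs in exactly two constraints and every constraint is an even delta-matroid, given as a list of tuples. In polynomial time one can find a solution or decide that none exists.*

**Lemma 3.2.** *Suppose that $(t,\mathcal F)$ has the jump property. Given $G=(V,E)$ and $x\in\{0,\dots,t\}^V$, we can find an admissible $M$ with $d_M=x$, or decide that none exists, in $2^{O(c(G))}n^{O(1)}$ time.*

*Proof.* By Lemma 2.2, $\mathcal F$ is a finite family of complete multipartite graphs, none of which is a star. In such a graph, any two adjacent edges lie on a cycle of length at most four. Every forbidden subgraph of $G$ therefore lies in one cluster. So a $t$-matching is admissible if and only if its intersection with each cluster is.

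For every cluster $Q$ and every vertex $v$ of $Q$, introduce $t$ Boolean variables, and let $x_Q(v)$ be their sum. Impose the constraint $\sum_Qx_Q(v)=x(v)$ at each vertex $v$, and the constraint $x_Q\in J(Q)$ at each cluster $Q$. The system is solvable exactly when $x\in J(G)$, and each variable occurs in two constraints.

A vertex constraint is either empty, in which case $x\notin J(G)$, or the base family of a uniform matroid.

For a cluster constraint, take two of its tuples and a variable at $v$ in which they differ. If they differ in the opposite direction in another variable at $v$, flip both variables. Otherwise the first flip is an increment between the two vectors of sums, and (J) for $J(Q)$ supplies the second flip. Thus all constraints are even delta-matroids.

The lists have length $n^{O(t)}$ at vertices and at most $2^{2tc(G)}$ at clusters. We apply Theorem 3.1 and realize each $x_Q$ by enumeration. ∎

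*Proof for Theorem 1.3.* Start with $x=0$. As long as Lemma 3.2 finds a vector $x+\chi_u+\chi_v$ in $J(G)$, move to it. There are at most $tn/2$ moves, each requiring $O(n^2)$ tests. By Lemma 2.1, the last vector is the degree sequence of a maximum admissible set. ∎

## 4 Hardness without the jump property

For $1\le a\le t$, attaching an *$a$-leg* at $v$ means adding a new vertex $z$, the edge $vz$, and $a-1$ pendant edges at $z$. We call $z$ the *center* of the leg. It has degree $a$.

Consider a graph $X$ with vertices $v_1,\dots,v_k$, not necessarily distinct, and sizes $a_1,\dots,a_k\in[t]$. For $I\subseteq[k]$, let $X^I$ be obtained from $X$ by attaching an $a_i$-leg at $v_i$ for each $i\in I$.

**Definition 4.1.** These data form a *switch* if $k\ge3$ and, for some rational $\mu\in(0,1)^k$, the function
$$h(I)=\tau(X^I)-\mu(I)$$
has exactly two minimizers, which are complements of each other. The switch is *standard* if the minimizers are $\emptyset$ and $[k]$ and all $a_i$ equal $t$.

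**Theorem 4.2.** *If $(t,\mathcal F)$ does not have the jump property, then a standard switch exists.*

We first der Theorem 1.2 from this statement.

*Proof for Theorem 1.2.* Fix a standard switch, and put $\lambda_i=1-\mu_i>0$ and
$$g(I)=\nu(X^I)-(t-1)|I|.$$
Then $g(I)-\lambda(I)=|E(X)|-h(I)$. Hence, for some $\eta$ with $0<\eta\le\min_i\lambda_i$,
$$g([k])=g(\emptyset)+\lambda([k]),\qquad g(I)\le g(\emptyset)+\lambda(I)-\eta\quad\text{for } I\ne\emptyset,[k].\tag{1}$$

Take an instance from Lemma 2.3 with $N$ elements and $m$ hyperedges. Construct $G$ as follows. Each element becomes a vertex with $t-1$ pendant edges. Each hyperedge $e$ becomes a copy $X_e$ of $X$, and its vertex $v_i$ is joined to the element of $e$ in class $i$.

The graph $G$ has bounded degree. A cycle that is not inside one copy of $X$ visits at least three elements, so it has length at least six. Thus $c(G)$ is bounded as well.

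Write $\lambda_z=\lambda_i$ for an element $z$ of class $i$, and put
$$W=m\,g(\emptyset)+(t-1)N+\sum_z\lambda_z=O(N).$$

Suppose that there is a perfect matching. Then $G$ contains vertex-disjoint copies of $X^{[k]}$ for its hyperedges and of $X$ for all the others. By (1), $\nu(G)\ge W$.

Conversely, let $M$ be admissible. An element of degree $t$ in $M$ has an edge of $M$ to some $X_e$. Assign the element to one such $e$, and let $I_e$ be the set of classes of the elements assigned to $e$.

Elements are pairwise nonadjacent. Each element of $e$ has exactly one neighbor in $X_e$, and no two of them have a common neighbor outside $X_e$. So the edges of $M$ in $X_e$, together with the $t|I_e|$ edges of $M$ at the elements assigned to $e$, form a copy of a subgraph of $X^{I_e}$. It follows that
$$|M\cap E(X_e)|+|I_e|\le g(I_e).$$

Let $p$ be the number of unassigned elements, and let $q$ be the number of hyperedges with $I_e\ne\emptyset,[k]$. Unassigned elements have degree at most $t-1$ in $M$, so (1) gives
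$$|M|\le (t-1)N+\sum_e g(I_e)\le W-\eta(p+q).$$
The hyperedges with $I_e=[k]$ form a matching of defect at most $p+kq$. Therefore, if every set of hyperedges has defect at least $\delta N$, then $\nu(G)\le W-\eta\delta N/k$. Since $W=O(N)$, the theorem follows. ∎

It remains to prove Theorem 4.2.

### 4.1 Preliminaries for the proof

The simplest switches arise when one deletion makes room for three legs.

**Lemma 4.3.** *Let $k=3$. Suppose that $X$ is admissible, that no $X^{\{i\}}$ is admissible, and that $X^{[3]}-e$ is admissible for some edge $e$. Then we have a switch with minimizers $\emptyset$ and $[3]$.*

*Proof.* We have $\tau(X)=0$, and $\tau(X^I)=1$ for all $I\neq\emptyset$. Take $\mu_i=1/3$. ∎

When small trees are forbidden, this lemma may apply only with small legs. We enlarge them using the following device.

**Definition 4.4.** An *$a$-converter* is a graph $C$ with vertices $z,z'$, possibly equal, and an integer $\kappa$, having the following property. Let $Y$ be any graph, let $v\in V(Y)$, and let $Y'$ be the disjoint union of $Y$ and $C$ together with the edge $vz$. Then
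$$\tau(Y')=\tau(Y\text{ with an }a\text{-leg at }v)+\kappa,\tag{2}$$
$$\tau(Y'\text{ with a }t\text{-leg at }z')=\tau(Y)+\kappa+1.\tag{3}$$

**Lemma 4.5.** *Given a switch and an $a_i$-converter, we can obtain a switch in which $a_i$ is replaced by $t$, the other sizes are unchanged, and each minimizer $I$ is replaced by $I\triangle\{i\}$.*

*Proof.* Add $C$ and the edge $v_iz$ to $X$. Then replace $v_i,a_i,\mu_i$ by $z',t,1-\mu_i$. Apply (2) and (3) with $Y=X^{I\setminus\{i\}}$. They show that the new function is
$$h'(I)=h(I\triangle\{i\})+\kappa+\mu_i.\qquad ∎$$

We use two kinds of converter. Let $D_a$ be the tree with two adjacent vertices of degrees $a$ and $t$, in which all other vertices are leaves.

**Lemma 4.6.** *If $D_a$ is admissible and $D_{a+1}$ is not, then an $a$-converter exists.*

*Proof.* Let $C$ consist of a vertex $z=z'$ with $a-1$ pendant edges, and let $\kappa=0$. Equation (2) is immediate. In (3), the edges outside $Y$ form $D_{a+1}$, so at least $\tau(Y)+1$ deletions are needed. Deleting $vz$ leaves the disjoint union of $Y$ and $D_a$, so this many suffice. ∎

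Let $T(m_1,\dots,m_j)$ be the tree consisting of a vertex $r$ with legs of sizes $m_1,\dots,m_j$.

**Lemma 4.7.** *Let $1\le d<t$ and $\mathbf m\in\{d,d+1\}^{t-1}$. Suppose that $T(\mathbf m,d)$ and $D_d$ are admissible and that $T(\mathbf m,d+1)$ is not. Then a $d$-converter exists.*

*Proof.* Let $C=T(\mathbf m,d,d)$, let $z$ and $z'$ be the centers of the last two legs, and let $\kappa=1$.

In (2), the $t+1$ edges at $r$ require a deletion. They are edge-disjoint from the subgraph formed by $Y$ and the $d$-leg at $v$ with center $z$. This gives the lower bound. Deleting $rz$ separates that subgraph from $T(\mathbf m,d)$, which gives the upper bound.

In (3), deleting $vz$ and $rz'$ leaves the disjoint union of $Y$, $T(\mathbf m,d)$ and $D_d$. So $\tau(Y)+2$ deletions suffice.

For the lower bound in (3), consider the tree formed by the edges outside $Y$. The neighbors of $r$ have degrees $\mathbf m,d+1,d+1$ in this tree. A single deletion would have to remove an edge at $r$. As no entry of $\mathbf m$ exceeds $d+1$, the remainder would still contain $T(\mathbf m,d+1)$. So this tree requires two deletions. ∎

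### 4.2 Constructive proof for Theorem 4.2

Let $T_d=T(d,\dots,d)$, with $t$ legs. Call a vertex of an admissible graph *blocked* if it has degree less than $t$ and adding a pendant edge at it destroys admissibility. We distinguish four exhaustive cases.

**Case 1: $T_t$ is not admissible.**

The star $T_1$ is admissible, so there is a largest $d<t$ such that $T_d$ is admissible. Raise the leg sizes of $T_d$ to $d+1$ one at a time. This gives $\mathbf m\in\{d,d+1\}^{t-1}$ such that $T(\mathbf m,d)$ is admissible and $T(\mathbf m,d+1)$ is not.

There is an $a$-converter for some $a\le d$. If $D_d$ is admissible, this is Lemma 4.7. Otherwise, since $D_1=K_{1,t}$ is admissible, Lemma 4.6 applies with some $a<d$.

Let $X=T(\mathbf m,d)$, and let $u$ be the center of its last leg. Put $v_1=v_2=u$ and $v_3=r$, and give all three new legs size $a$. A leg at $u$ creates $T(\mathbf m,d+1)$, and a leg at $r$ violates the degree bound.

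The graph $X^{[3]}-ru$ has two components. One is $T(\mathbf m,a)$, a subgraph of $X$. The other consists of $u$ with $d+1\le t$ legs, each of size at most $d$, so it is a subgraph of $T_d$. Hence Lemma 4.3 gives a switch. Three applications of Lemma 4.5 make it standard.

**Case 2: $T_t$ is admissible, but some tree of maximum degree at most $t$ is not.**

By adding pendant edges, we find an inadmissible tree whose degrees are all $1$ or $t$. Choose such a tree $T$ with the fewest inner vertices, that is, vertices of degree $t$.

Since $T$ is not a subgraph of $T_t$, its inner vertices induce a tree of diameter at least three. Let $z,u,w$ be the first three vertices of a longest path in that tree. Every neighbor of $u$ other than $w$ is either a leaf of $T$ or the center of a $t$-leg at $u$, and $z$ is such a center.

Let $X$ be $T$ without the leg centered at $z$. It is admissible, because removing only the leaves at $z$ already gives a tree with degrees $1$ and $t$ and fewer inner vertices.

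Put $v_1=v_2=u$ and $v_3=w$, with all sizes $t$. A leg at $u$ recreates $T$, and a leg at $w$ violates the degree bound.

In $X^{[3]}-uw$, the component of $u$ is a subgraph of $T_t$. The component of $w$ has only degrees $1$ and $t$. Compared with $T$, it has lost at least the two inner vertices $u,z$ and gained one. So it is admissible, and Lemma 4.3 gives a standard switch.

**Case 3: all trees of maximum degree at most $t$ are admissible, and some admissible graph has a blocked vertex.**

Choose a connected admissible graph $X$ with a blocked vertex $u$, minimizing $|E(X)|-|V(X)|$. Then $X$ is not a tree, so it has an edge $pq$ on a cycle.

Add pendant edges at $p$ and $q$ for as long as the graph stays admissible, and call the result $X$ again. This does not change $|E(X)|-|V(X)|$. No edge is added at $u$, and $u$ remains blocked. Put $v_1=u$, $v_2=p$ and $v_3=q$, with all sizes $t$. By construction, no $X^{\{i\}}$ is admissible.

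The graph $X^{[3]}-pq$ has maximum degree at most $t$, even if $u\in\{p,q\}$. It is built from the admissible graph $X-pq$ by adding pendant edges one at a time. Every intermediate graph is connected and has a smaller value of $|E|-|V|$ than $X$. By minimality, no step meets a blocked vertex. So $X^{[3]}-pq$ is admissible, and Lemma 4.3 gives a standard switch.

**Case 4: no admissible graph has a blocked vertex.**

Now pendant edges can be added freely as long as the degree bound is respected. In particular, $D_t$ is admissible. As $D_{t+1}$ is not, Lemma 4.6 gives a $t$-converter.

Let $G=(V,E)$ be a graph in which (J) fails for $x,y\in J(G)$ and $s=\pm\chi_u$. Let $R$ be the box spanned by $x$ and $y$. Among the points of $J(G)\cap R$ that differ from $x$ at $u$, take one closest to $x$. Use it as the new $y$, and shrink $R$ accordingly.

This creates no new $(x+s,y)$-increment, so (J) still fails. In particular, the even number $k=\|x-y\|_1$ is at least four. Moreover, every point of $J(G)\cap R$ other than $y$ now agrees with $x$ at $u$. Consider the function
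$$\ell(z)=\|z-x\|_1-k\,\frac{|z(u)-x(u)|}{|y(u)-x(u)|}.$$
It is affine on $R$, zero at $x$ and $y$, and positive at all other points of $J(G)\cap R$.

Put $b(v)=\max\{x(v),y(v)\}$. Form $X$ by adding $t-b(v)$ pendant edges at each $v\in V$, and let $p$ be the total number added. Let $v_1,\dots,v_k$ list each vertex $v$ exactly $|x(v)-y(v)|$ times, and take all sizes equal to $t$. Define $b_I\in R$ by
$$b_I(v)=b(v)-|\{i\in I\mid v_i=v\}|.$$

Since no vertex is blocked, $\tau(X^I)$ does not change if each leg is replaced by a single pendant edge. The resulting graph has $p+|I|$ pendant edges outside $G$. Counting degrees on $V$ shows that its admissible sets have size at most
$$\tfrac12\bigl(t|V|+p+|I|\bigr).$$
Equality requires using all these pendant edges and having degree $t$ throughout $V$. This is possible exactly when $b_I\in J(G)$. Hence
$$\tau(X^I)-\tfrac12|I|\ \ge\ |E|+\tfrac12\bigl(p-t|V|\bigr),$$
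with equality if and only if $b_I\in J(G)$.

For a sufficiently small rational $\rho>0$, the function
$$\tau(X^I)-\tfrac12|I|+\rho\,\ell(b_I)$$
is therefore minimized exactly when $b_I\in\{x,y\}$. Each of $x$ and $y$ corresponds to a unique set $I$, and these two sets are complementary. Since $\ell$ is affine on $R$, the function equals $\tau(X^I)-\mu(I)$ up to an additive constant, with every $\mu_i$ close to $1/2$. So we have a switch.

Finally, apply Lemma 4.5 with the $t$-converter to every index in one of the minimizers. The resulting switch is standard. This completes the proof of Theorem 4.2. ∎

## 5 Particular families

### 5.1 Proof for Corollary 1.4

Part 1 follows from Lemma 2.2 and Theorem 1.2. So we may assume that all members of $\mathcal F$ are complete multipartite.

For the other parts, we use graphs $G$ with $\tau(G)=1$. Call an edge $e$ *critical* if $G-e$ is admissible. Suppose that $G-f-f'$ is admissible and that no critical edge has both ends among the ends of $f$ and $f'$. Then the degree sequence of $G-f-f'$ contradicts the conclusion of Lemma 2.1, so $J(G)$ is not a jump system. It suffices to find such $G,f,f'$. All the graphs below have maximum degree at most $t$.

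*Part 2, when $H$ has at least three parts.* Let $v$ lie in a largest part $A$. Obtain $G$ by adding a new vertex $v'$ to that part. For $w\notin A\cup\{v'\}$, the graph $G-w$ has fewer edges than $H$. So the copies of $H$ are exactly the graphs $G-w$ with $w\in A\cup\{v'\}$.

The critical edges are those avoiding $A\cup\{v'\}$, and there is at least one. Take $f=va$ and $f'=v'a$ for any neighbor $a$ of $v$.

*Part 2, when $H=K_{p,q}$ with $2\le p\le q<t$.* Start from the complete bipartite graph with sides $A\cup\{u,u'\}$ and $B\cup\{v,v'\}$, where $|A|=p-1$ and $|B|=q-1$. Obtain $G$ by deleting $uv'$ and $u'v$.

A copy of $H$ omits one end of each deleted edge and no other vertex. It cannot omit both $u$ and $u'$, since $|A|<p$. Both $G-u-v$ and $G-u'-v'$ are copies of $H$. Thus the critical edges are those between $A$ and $B$. Take $f=ub$ and $f'=u'b$ for any $b\in B$.

*Part 3.* Besides the four listed graphs, the only possible members of $\mathcal F$ are $C_4$ and $K_3$. If $C_4\in\mathcal F$, let $G$ be the ladder with three rungs. Only its middle rung is critical, and we take the other two rungs as $f,f'$. If $K_3\in\mathcal F$ and $C_4\notin\mathcal F$, use the first construction with $H=K_3$. The only forbidden subgraphs of that graph are its two triangles. ∎

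### 5.2 Irregular families with the jump property

**Proposition 5.1.** *Let $\mathcal F$ consist of complete multipartite graphs. Suppose that, in every graph obtained by adding two edges to a $t$-matching, distinct forbidden subgraphs are vertex-disjoint. Then $(t,\mathcal F)$ has the jump property.*

*Proof.* Suppose that (J) fails for $x$, $y=d_N$ and $s=\pm\chi_u$, where $N$ is admissible. Put $z=x+s$, and note that $z\le t$ in every coordinate.

Some admissible set $M$ has degree sequence $z-\chi_c$ for some vertex $c$. Indeed, take a realization of $x$, and delete an edge at $u$ if $s=-\chi_u$. For any such $M$, the failure of (J) implies $z(c)\le y(c)$, that is, $d_M(c)<d_N(c)$. Call such a set *closest* if it minimizes $|N\setminus M|$ over all choices of $M$ and $c$.

We claim that if $M$ is closest and $cd\in N\setminus M$, then $M+cd$ has a forbidden subgraph containing $cd$. If $z(d)<y(d)$, this follows from $z+\chi_d\notin J(G)$. Otherwise there is an edge $dd'\in M\setminus N$. The $t$-matching $M+cd-dd'$ has degree sequence $z-\chi_{d'}$ and is closer to $N$, so it is not admissible. This proves the claim.

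Fix a closest $M$, an edge $cd\in N\setminus M$, and the forbidden subgraph $K$ of $M+cd$. It is unique by hypothesis. For each edge $da$ of $K$, the set $M+cd-da$ is therefore admissible, with degree sequence $z-\chi_a$. As $M$ is closest, all edges of $K$ at $d$ belong to $N$.

Some edge $ab$ of $K$ is not in $N$. Since $K$ is complete multipartite, we may assume that $da\in E(K)$. Then $M'=M+cd-da$ is also closest.

We have $d_{M'}(a)<d_N(a)$ and $ab\in M'\setminus N$. So $a$ meets at least two edges of $N\setminus M'$, one of which is $aa'\neq ad$. By the claim, $M'+aa'$ has a forbidden subgraph $K'$ containing $aa'$. Now $K$ and $K'$ are distinct subgraphs of $M'+da+aa'$ that share $a$, a contradiction. ∎

For an example, let $H=K_{n,n,n+1}$ and $t=2n+1$ with $n\ge8$. Let $K$ be a copy of $H$ in a $t$-matching with two added edges. The edges outside $K$ have at most $(n+1)+4$ ends in $V(K)$. Suppose that another copy $K'$ meets $K$.

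- If $V(K')\ne V(K)$, then $K'$ contributes at least $2n$ such ends, since $H$ is $2n$-connected.
- If $V(K')=V(K)$, then $K'$ splits a part of $K$ and contributes at least $2(n-1)$ such ends.

Both numbers exceed $n+5$. So Proposition 5.1 applies, and Theorem 1.3 holds for this irregular graph $H$.

### 5.3 Remarks

Neither standing assumption can be dropped from Theorem 1.2 unless P = NP. Without a degree bound, forbidding all cycles gives the maximum forest problem, although the argument of Lemma 2.2 shows that (J) fails in $C_5$. With disconnected members, forbidding two disjoint edges for $t=1$ gives a trivial problem, although (J) fails in the forbidden graph itself.

We have not listed the families with the jump property for general $t$. One test case is $\{K_{p,q}\mid p+q=t+2\}$. Its admissible graphs on $n\ge t+2$ vertices are the complements of the $(n-t-1)$-connected graphs; the case $t=2$ is used in [2]. By Theorem 1.2, a single violation of (J), for any $t$, would prove that undirected vertex-connectivity augmentation is NP-hard.
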